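\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\def\qed{\hfill $\Box$\par\medskip}
\def\rank{\mathbf{rank}\,}
\def\tr{\mathbf{tr}}
\def\diag{\mathbf{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A Short Derivation of the Distance Equation\\ for Wilkinson's Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A\in\mathbb R^{n\times n}$ have distinct eigenvalues, and let $d$ be its Frobenius distance to the set of real matrices with a multiple eigenvalue. Uteshev, Kalinina and Goncharova showed that if a minimal perturbation has rank $1$, then $d^2$ is a positive (generically, the least positive) zero of
$$
\mathcal F(z):=\mathcal D_{\lambda}\left(\det\left[(\lambda I-A)(\lambda I-A)^{\top}-zI\right]\right)/z^n ,
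$$
where $\mathcal D_{\lambda}$ is the discriminant in $\lambda$. We give a short self-contained proof. The transpose of a minimal perturbation is traceless and commutes with the nearest matrix. In rank $1$, these two conditions supply orthogonal left and right eigenvectors of a matrix of order $2n$ whose characteristic polynomial is the determinant above. We also prove that the zeros of $\mathcal F$ are generically simple, and that the conclusion fails on an open set of matrices if the rank hypothesis is dropped.

\textbf{Keywords:} Wilkinson's problem, multiple eigenvalues, distance equation, discriminant

\textbf{MSC 2010:} 15A18, 15A60, 12D10
\end{abstract}

\section{Introduction}
\label{SIntro}

The question of how far a square matrix $A$ lies from the set $\mathbb D$ of matrices with a multiple eigenvalue goes back to Wilkinson's study of ill-conditioned eigenvalues~\cite{Wilkinson}. In this paper both $A$ and its perturbations are real, and the distance $d(A,\mathbb D)$ is measured in the Frobenius norm.

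Most of the literature allows complex perturbations and works with singular values. Malyshev~\cite{Malyshev} gave a min-max formula for the $2$-norm distance. Lippert and Edelman~\cite{LipEdel} connected the problem with the critical points of the least singular value of $\lambda I-A$. In~\cite{AlamBora,ABBO}, the distance is identified with the level at which two components of the pseudospectrum first meet, and a nearest matrix is built from a pair of orthogonal singular vectors. A Newton method for finding such pairs is given in~\cite{FrSp}, and a recent survey is~\cite[Section 8]{NofPol}. These results do not settle the real problem, since the real distance can exceed the complex one~\cite[Example 7.1]{UKG}.

An algebraic approach to the real problem was begun by Kalinina and Uteshev~\cite{KU} and developed by Uteshev, Kalinina and Goncharova~\cite{UKG}. It is based on the polynomials
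\begin{equation}
\Phi(\lambda,z):=\det\left[(\lambda I-A)(\lambda I-A)^{\top}-zI\right],\qquad
\mathcal F(z):=\mathcal D_{\lambda}(\Phi(\lambda,z))/z^n .
\label{eqF}
\end{equation}
The main result of~\cite{UKG} (Theorem 3.2 and Corollary 3.1 there) says that $d^2(A,\mathbb D)$ satisfies the {\bf distance equation} $\mathcal F(z)=0$, and equals its least positive zero whenever that zero is simple. The hypothesis is phrased in two ways. In the introduction of~\cite{UKG}, the minimal perturbation has rank $1$. In Section 3 there, the nearest matrix has a single multiple eigenvalue, of multiplicity $2$. We prove the result under either hypothesis.

The only earlier proof known to us is that of~\cite{UKG}. It starts from a theorem of~\cite{KU} that reduces the problem to the critical values of a quartic function on the sphere. It then applies Lagrange multipliers, and differentiates a singular value and its singular vectors with respect to $\lambda$. The converse direction uses a Moore--Penrose inverse to construct a Jordan chain.

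None of these steps is needed here. Since $\mathbb D$ is invariant under similarities and shifts, a minimal perturbation $E_{\ast}$ and the nearest matrix $B_{\ast}=A+E_{\ast}$ satisfy
$$
E_{\ast}^{\top}B_{\ast}=B_{\ast}E_{\ast}^{\top},\qquad \tr(E_{\ast})=0 .
$$
For $E_{\ast}=UV^{\top}$, this says that $U$ and $V$ are orthogonal left and right eigenvectors of $B_{\ast}$. Stacked together, they become orthogonal left and right eigenvectors of a matrix with characteristic polynomial $\Phi$. So $\Phi$ has a multiple zero. Read backwards, the same argument gives the converse.

The ingredients are known. Arnold~\cite{Arnold} described the normal space to a similarity orbit by the commutation relation. Orthogonality of left and right eigenvectors is the classical test for a multiple eigenvalue, and is applied to Wilkinson's problem in~\cite{LipEdel,AlamBora,ABBO}. Turning singular vectors into eigenvectors of a block matrix is a device familiar from Byers~\cite{Byers}. A matrix similar to our block matrix appears in~\cite[Section 4]{UKG}, where it serves to compute Newton sums. Our contribution is to combine these into a direct proof.

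In Section~\ref{SPrelim} we prove two elementary facts about multiple eigenvalues, and in Section~\ref{SDisEq} the main result. The next two sections are supplements on which that proof does not depend. Section~\ref{SProper} shows that the zeros of $\mathcal F$ are generically simple. Section~\ref{SExcep} shows that the hypotheses cannot be removed.

{\bf Notation} follows~\cite{UKG}. We take $n\ge2$, regard $\mathbb D$ as a subset of $\mathbb R^{n\times n}$, and assume $A\notin\mathbb D$. Multiple eigenvalues may be nonreal. As $\mathbb D$ is closed, it contains a matrix $B_{\ast}=A+E_{\ast}$ nearest to $A$, and $\|E_{\ast}\|=d(A,\mathbb D)>0$. We write $f_M(\lambda):=\det(\lambda I-M)$. Multiplicity means algebraic multiplicity.

\section{Algebraic Preliminaries}
\label{SPrelim}

The first fact is the classical test mentioned above.

\begin{theorem}\label{ThOrth}
Let $M$ be a real square matrix, and let $X,Y$ be nonzero real columns with $MX=\lambda X$ and $Y^{\top}M=\lambda Y^{\top}$. If $Y^{\top}X=0$, then $\lambda$ is a multiple eigenvalue of $M$. The converse holds if the eigenspace of $\lambda$ is one-dimensional.
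\end{theorem}

\textbf{Proof.} The hyperplane $Y^{\perp}$ is invariant under $M$, and $M$ acts on the quotient by it as multiplication by $\lambda$. If $X$ lies in this hyperplane, then $\lambda$ is also an eigenvalue of the restriction, and so is multiple. Conversely, a multiple eigenvalue with a one-dimensional eigenspace has a single Jordan block, of order at least $2$. Hence $X=(M-\lambda I)Z$ for some $Z$, and $Y^{\top}X=0$. \qed

The second fact bounds the order of vanishing of a discriminant. Recall that a monic polynomial $f$ with zeros $\mu_1,\dots,\mu_m$ has the {\bf discriminant}
\begin{equation}
\mathcal D(f)=\prod_{j<k}(\mu_j-\mu_k)^2=(-1)^{m(m-1)/2}\prod_{j}f'(\mu_j) .
\label{eqDisc}
\end{equation}

\begin{theorem}\label{ThOrder}
Let $M(z)$ be a square matrix whose entries are polynomials in $z$. If $M(z_0)$ has $k$ linearly independent complex eigenvectors, each belonging to a multiple eigenvalue, then $(z-z_0)^k$ divides $\mathcal D_{\lambda}(f_{M(z)}(\lambda))$.
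\end{theorem}

\textbf{Proof.} By (\ref{eqDisc}), the discriminant is $\pm\det P(z)$, where $P(z):=f'_{M(z)}(M(z))$ and the prime denotes the derivative in $\lambda$. The matrix $P(z_0)$ annihilates the $k$ eigenvectors. Take them as the first columns of a constant nonsingular matrix $S$. Then $k$ columns of $P(z)S$ are divisible by $z-z_0$. \qed

\section{Distance Equation}
\label{SDisEq}

Taking a Schur complement gives
$$
\Phi(\lambda,z)\equiv\det(\lambda I_{2n}-W(z)),\qquad\mbox{where}\quad
W(z):=\begin{bmatrix}A&zI\\ I&A^{\top}\end{bmatrix}.
$$
Since $\Phi(\lambda,0)=f_A(\lambda)^2$, the matrix $W(0)$ has $n$ distinct multiple eigenvalues. By Theorem~\ref{ThOrder}, $z^n$ divides $\mathcal D_{\lambda}(\Phi)$, so $\mathcal F$ is indeed a polynomial.

The proof rests on two ways of reading the system
\begin{equation}
(\lambda I-A)V=zU,\qquad (\lambda I-A)^{\top}U=V .
\label{eqSys}
\end{equation}
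First, it is equivalent to each of the equalities
\begin{equation}
W(z)\begin{bmatrix}V\\U\end{bmatrix}=\lambda\begin{bmatrix}V\\U\end{bmatrix},\qquad
\begin{bmatrix}U^{\top}&V^{\top}\end{bmatrix}W(z)=\lambda\begin{bmatrix}U^{\top}&V^{\top}\end{bmatrix}.
\label{eqW}
\end{equation}
The product of this row and this column is $2\,U^{\top}V$. Second, if $U^{\top}U=1$ and $V^{\top}V=z$, then it is equivalent to
\begin{equation}
BV=\lambda V,\qquad U^{\top}B=\lambda U^{\top},\qquad\mbox{where}\quad B:=A+UV^{\top}.
\label{eqB}
\end{equation}
Thus the one condition $U^{\top}V=0$ makes $\lambda$ a multiple eigenvalue of both $B$ and $W(z)$.

\begin{theorem}\label{ThComm}
Every minimal perturbation satisfies $\tr(E_{\ast})=0$ and $E_{\ast}^{\top}B_{\ast}=B_{\ast}E_{\ast}^{\top}$.
\end{theorem}

\textbf{Proof.} If $B(t)$, $t\in\mathbb R$, is a smooth curve in $\mathbb D$ with $B(0)=B_{\ast}$, then $\|B(t)-A\|^2$ has a minimum at $t=0$. Hence
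\begin{equation}
\tr\left(E_{\ast}^{\top}B'(0)\right)=0 .
\label{eqStat}
\end{equation}
The curve $B_{\ast}+tI$ gives the first equality. The curves $e^{tX}B_{\ast}e^{-tX}$ give
$\tr\left((B_{\ast}E_{\ast}^{\top}-E_{\ast}^{\top}B_{\ast})X\right)=0$ for all $X\in\mathbb R^{n\times n}$, which is the second. \qed

We can now prove the main result. Its condition (b) covers the assumption of~\cite[Section 3]{UKG}, because a real matrix with only one multiple eigenvalue has that eigenvalue real.

\begin{theorem}\label{ThMain}
Suppose that a nearest matrix $B_{\ast}=A+E_{\ast}$ satisfies one of the conditions
\begin{itemize}
\item[{\rm (a)}] $\rank E_{\ast}=1$;
\item[{\rm (b)}] $B_{\ast}$ has a real eigenvalue of multiplicity exactly $2$.
\end{itemize}
Then $z_{\ast}:=d^2(A,\mathbb D)$ is a positive zero of $\mathcal F(z)$. Moreover, $B_{\ast}$ has a real multiple eigenvalue $\lambda_{\ast}$ which is a multiple zero of $\Phi(\lambda,z_{\ast})$, and
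\begin{equation}
E_{\ast}=U_{\ast}U_{\ast}^{\top}(\lambda_{\ast}I-A),
\label{eqE}
\end{equation}
where $U_{\ast}$ is a unit left singular vector of $\lambda_{\ast}I-A$ for the singular value $\sqrt{z_{\ast}}$.
\end{theorem}

\textbf{Proof.} Assume (a), and write $E_{\ast}=UV^{\top}$ with $U^{\top}U=1$, so that $V^{\top}V=z_{\ast}>0$. Theorem~\ref{ThComm} reads
$$
U^{\top}V=0,\qquad V\,(U^{\top}B_{\ast})=(B_{\ast}V)\,U^{\top}.
$$
Multiplying the second equality by $U$ on the right, we get $B_{\ast}V=\lambda_{\ast}V$ with $\lambda_{\ast}:=U^{\top}B_{\ast}U$. Substituting this back, we get $U^{\top}B_{\ast}=\lambda_{\ast}U^{\top}$. So (\ref{eqB}) holds at $(\lambda_{\ast},z_{\ast})$, and with it (\ref{eqSys}) and (\ref{eqW}). By Theorem~\ref{ThOrth}, $\lambda_{\ast}$ is a multiple eigenvalue of both $B_{\ast}$ and $W(z_{\ast})$. Hence $\mathcal F(z_{\ast})=0$. Formula (\ref{eqE}) and the description of $U_{\ast}:=U$ follow from (\ref{eqSys}).

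It remains to show that (b) implies (a). Let $\mu$ be the eigenvalue in (b). Since $E_{\ast}^{\top}$ commutes with $B_{\ast}$, it preserves the kernel and the range of $(B_{\ast}-\mu I)^2$, which are complementary. So for some real nonsingular $S$,
$$
S^{-1}B_{\ast}S=\diag(\mu I_2+T,\,C),\qquad S^{-1}E_{\ast}^{\top}S=\diag(N_1,N_2),
$$
where $T$ is a nilpotent $2\times2$ matrix. (For $n=2$ the second blocks are absent.) Let $X$ be such that $T+tX$ is nilpotent for all real $t$, and let $Y$ be arbitrary. The line $B_{\ast}+tS\,\diag(X,Y)S^{-1}$ lies in $\mathbb D$, so (\ref{eqStat}) gives
$$
\tr(N_1X)+\tr(N_2Y)=0 .
$$
Taking $X=0$ and $Y=N_2^{\top}$ yields $N_2=0$. Hence $N_1$ is nonzero and traceless.

If $T=0$, then $X$ can be any nilpotent matrix. These span the traceless $2\times2$ matrices, so $\tr(N_1N_1^{\top})=0$, a contradiction. Thus $T\ne0$, and $N_1$, which commutes with $T$, has the form $\alpha I_2+\beta T$. The trace forces $\alpha=0$, so $\rank E_{\ast}=1$. \qed

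\textbf{Remark.} Minimality was used only through (\ref{eqStat}). So the proof applies to every critical point of the squared distance, in the sense of (\ref{eqStat}), that satisfies (a) or (b).

\medskip
For the converse, we run the first part of the proof backwards.

\begin{theorem}\label{ThConv}
Let $z_0>0$. Suppose that $\lambda_0$ is a real multiple zero of $\Phi(\lambda,z_0)$, and that $\sqrt{z_0}$ is a simple singular value of $\lambda_0I-A$, with unit left singular vector $U$. Then $E_0:=UU^{\top}(\lambda_0I-A)$ has rank $1$ and norm $\sqrt{z_0}$, and $\lambda_0$ is a multiple eigenvalue of $A+E_0$.

If $z_0$ is a simple positive zero of $\mathcal F$, then $\Phi(\lambda,z_0)$ has exactly one multiple zero $\lambda_0$, and these hypotheses hold.
\end{theorem}

\textbf{Proof.} Eliminating $V$ from (\ref{eqSys}) shows that, for real $\lambda_0$, the dimension of the $\lambda_0$-eigenspace of $W(z_0)$ is the multiplicity of $\sqrt{z_0}$ as a singular value of $\lambda_0I-A$.

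Put $V:=(\lambda_0I-A)^{\top}U$. Then (\ref{eqSys}) holds, $V^{\top}V=z_0$ and $E_0=UV^{\top}$. The converse part of Theorem~\ref{ThOrth}, applied to (\ref{eqW}), gives $U^{\top}V=0$. The direct part, applied to (\ref{eqB}), shows that $\lambda_0$ is a multiple eigenvalue of $A+E_0$.

If $z_0$ is a simple positive zero of $\mathcal F$, then by Theorem~\ref{ThOrder} the matrix $W(z_0)$ has exactly one multiple eigenvalue, and its eigenspace is one-dimensional. This eigenvalue is real, since its conjugate is multiple too. \qed

\begin{cor}\label{CorLeast}
Under the hypothesis of Theorem~\ref{ThMain}, if the least positive zero $z_0$ of $\mathcal F$ is simple, then $d(A,\mathbb D)=\sqrt{z_0}$. The minimal perturbation $E_{\ast}$ is given by (\ref{eqE}), with $\lambda_{\ast}$ the unique multiple zero of $\Phi(\lambda,z_0)$.
\end{cor}

\textbf{Proof.} Theorem~\ref{ThMain} gives $z_0\le d^2(A,\mathbb D)$, and Theorem~\ref{ThConv} gives $d^2(A,\mathbb D)\le z_0$. The second assertion follows from the same two theorems. \qed

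\section{Properties of the Distance Equation}
\label{SProper}

In~\cite{UKG}, the word ``generically'' refers to the simplicity condition of Corollary~\ref{CorLeast}. We check that this condition does hold for almost all matrices.

\begin{theorem}\label{ThGeneric}
For all $A$ outside a proper algebraic subset of $\mathbb R^{n\times n}$, the polynomial $\mathcal F$ has degree $n(n-1)$ and only simple zeros.
\end{theorem}

\textbf{Proof.} The coefficients of $\mathcal F$ are polynomials in the entries of $A$. For $s>0$, the matrix $W(s^2)$ is similar to
$\left[\begin{smallmatrix}A&sI\\ sI&A^{\top}\end{smallmatrix}\right]$,
and hence to $\diag(sI,-sI)+K$ with $K$ independent of $s$. By Gershgorin's theorem, as $s\to\infty$, it has $n$ eigenvalues $s+O(1)$ and $n$ eigenvalues $-s+O(1)$. Its discriminant (\ref{eqDisc}) is therefore $O(s^{2n^2})$, so $\deg\mathcal F\le n(n-1)$. It now suffices to find one $A$ with the stated property, for then the coefficient of $z^{n(n-1)}$ and the discriminant of $\mathcal F$ are nonzero polynomials in the entries of $A$.

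Let $A_0:=\diag(a_1,\dots,a_n)$ with $a_j:=2^j$. The positive numbers $\delta_{jk}:=(a_k-a_j)/2$, $j<k$, are distinct. For $A_0$, the zeros of $\Phi$ are $a_j\pm\sqrt z$, so
$$
\mathcal F(z)=c\prod_{j<k}(z-\delta_{jk}^2)^2,\qquad c\ne0 .
$$
Fix disjoint closed discs centered at the points $\delta_{jk}^2$. For $A$ in a small ball around $A_0$, the polynomial $\mathcal F$ has two zeros in each disc and no others. The squared difference $\Delta_{jk}(A)$ of these two zeros is analytic in $A$, because their power sums are contour integrals of $z^p\mathcal F'/\mathcal F$.

Now put a small $\epsilon\ne0$ in position $(j,k)$ of $A_0$. With $x:=\lambda-(a_j+a_k)/2$ and $\delta:=\delta_{jk}$, the polynomial $\Phi$ has the factor
$$
(x^2-\delta^2)^2-z(2x^2+2\delta^2+\epsilon^2)+z^2 .
$$
This factor is even in $x$, so $x=0$ is a multiple zero whenever $z^2-(2\delta^2+\epsilon^2)z+\delta^4=0$. That equation has two distinct roots near $\delta^2$. Hence no $\Delta_{jk}$ vanishes identically on the ball, and by analyticity neither does their product. \qed

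\section{Counterexamples}
\label{SExcep}

An example of order $4$ in~\cite[Section 6]{UKG} shows that a minimal perturbation need not have rank $1$. The following example of order $3$ can be checked by hand. It also shows that condition (a) must be imposed on a minimal perturbation: one cannot instead minimize over all rank $1$ perturbations.

\begin{example}\label{ExTriple}
Compare $d^2(A,\mathbb D)$ with the zeros of $\mathcal F$ for
$$
A=\left[\begin{array}{rrr}0&5&0\\-2&0&5\\0&-2&0\end{array}\right].
$$
\end{example}

\textbf{Solution.} Here $f_A(\lambda)=\lambda^3+20\lambda$. With $w:=\lambda^2-z$,
$$
\Phi(\lambda,z)=w(w+20)^2-9z(2w+49).
$$
This cubic in $w$ has discriminant $81z(9z-256)(32z+125)$, and $\Phi(0,z)=-z(z-29)^2$. By (\ref{eqDisc}), a monic cubic $h$ satisfies $\mathcal D_{\lambda}(h(\lambda^2))=-64\,h(0)\,\mathcal D(h)^2$. Hence
$$
\mathcal F(z)=\left[648\,(z-29)(9z-256)(32z+125)\right]^2 ,
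$$
with least positive zero $256/9>28$.

Replacing both subdiagonal entries by $0$ makes $A$ nilpotent, so $d^2(A,\mathbb D)\le8$. Changing the sign of the entry in position $(2,1)$ also makes $A$ nilpotent, and this is a rank $1$ perturbation of squared norm $16$. So neither $d^2(A,\mathbb D)$ nor its analogue for rank $1$ perturbations is a zero of $\mathcal F$. \qed

\textbf{Remark.} By continuity, $\mathcal F(d^2(A,\mathbb D))\ne0$ on a neighborhood of this matrix. By Theorem~\ref{ThMain}, throughout that neighborhood every nearest matrix has a triple eigenvalue and $\rank E_{\ast}\ge2$. A similar phenomenon for discriminants of forms is studied in~\cite{KMP}.

The authors of~\cite{UKG} ask whether a nearest matrix with a pair of nonreal double eigenvalues occurs with probability zero. For $n\ge4$ it occurs on a nonempty open set. Indeed, let $A_0$ have one such pair and otherwise simple eigenvalues. Since $\|B_{\ast}-A_0\|\le2\|A-A_0\|$, the multiple eigenvalues of $B_{\ast}$ form such a pair for all $A\notin\mathbb D$ close to $A_0$. Theorem~\ref{ThMain} again gives $\rank E_{\ast}\ge2$.

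\medskip
The first assertion of Theorem~\ref{ThConv} is stated in~\cite[Theorem 3.3]{UKG} without requiring the singular value to be simple. That requirement is automatic in Corollary~\ref{CorLeast}, but it cannot be omitted in general.

\begin{example}
For $A=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, find a real solution of $\Phi=\partial\Phi/\partial\lambda=0$ with $z>0$ to which no rank $1$ perturbation corresponds.
\end{example}

\textbf{Solution.} Here $\Phi=(\lambda^2+1-z)^2$, so $(\lambda_0,z_0)=(1,2)$ is a solution. If $E$ has rank $1$ and $A+E$ has the double eigenvalue $1$, then $\|E\|\ge|\tr(E)|=2>\sqrt{z_0}$. \qed

\section{Conclusion}

The distance equation follows from the invariance of $\mathbb D$ under similarities and shifts, together with the fact that the single system (\ref{eqSys}) describes eigenvectors of both $A+UV^{\top}$ and $W(z)$. Theorem~\ref{ThComm} makes no assumption on the rank. It is therefore a natural starting point for deriving distance equations in the cases of Section~\ref{SExcep}, which we have not attempted here.

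\end{document}
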